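# Hessian Outliers at the Global Optima of Deep ReLU Classifiers: At Most Four in a Typical Layer

Claude

*Autonomous unpublished manuscript*

## Abstract

The Hessian of a trained $K$-class classifier is often reported to have $K^2$ outlier eigenvalues. In the deep unconstrained feature model (UFM), this count has been derived at the global optima of linear networks and at the deep neural collapse (DNC) solutions of ReLU networks. We show that it cannot be extended to the global optima of ReLU networks. At every such optimum, once the depth $L$ is much larger than $(\log K)^5$, almost every layer-wise Hessian has at most four outliers, whatever the width and sample size. The features of any two classes determine the outlier eigenspace, and an explicit near-optimal network attains the count four. For wide networks with collapsed classes, we also prove that the $2K$ leading eigenvalues of the full Gauss–Newton matrix carry all but a fraction $(K\log L)^{O(1)}/L$ of its trace. We make no assumption on the size of the Hessian blocks. We derive the necessary control from optimality, by proving that feature norms grow at most linearly with the distance from the output.

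## 1 Introduction

Hessian spectra of deep classifiers consist of a bulk near zero and a small group of outliers. Sagun et al. (2017) related the size of this group to the number of classes $K$. Papyan (2020) resolved it into $K$ large eigenvalues and a mini-bulk of $K(K-1)$ smaller ones. Trained classifiers also exhibit neural collapse (Papyan et al., 2020), in which the features of each class concentrate at one vector of a symmetric frame.

Garrod & Keating (2024a) connected these observations in the deep UFM. For linear layers, they proved that each layer-wise Hessian at a global optimum has $K^2$ equal nonzero eigenvalues, with eigenvectors given by tensor products of class means. They transferred this count to the full Hessian as $L\to\infty$, assuming that its blocks have comparable size. They also proved the layer-wise statements for ReLU layers at DNC solutions.

With ReLU layers, however, DNC is generally not optimal (Súkeník et al., 2024). This does not settle what the spectrum at the optimum is. A network that fits the labels has last-layer features of rank at least $K$, so its Gauss–Newton matrix has rank at least $K^2$. Nearly low-rank weights do not settle the question either. Each sample has its own activation pattern, and small components can be amplified over many layers. We therefore ask how many outliers remain at the global optima of the ReLU model.

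### 1.1 Contributions

We show that the $K^2$ law fails at these optima for every $K\ge3$ when the network is deep.

**A Typical Layer Has at Most Four Outliers.** On average over layers, all but a fraction $O((\log K)^{5/2}/\sqrt L)$ of the layer-wise Hessian trace lies in an explicit four-dimensional subspace. The proof applies to a class of networks that contains all global optima, and four is sharp for this class.

**The Count Also Fails at Fixed Depth.** At optima with collapsed classes, a layer followed by $m$ further layers has $O(K^{1+5/m})$ outliers as $K\to\infty$.

**The Full Hessian Has at Most $2K$ Outliers.** This holds at large depth for wide optima with collapsed classes. It rests on a discrete maximum principle for feature norms, which bounds all features and Jacobians polynomially in $L$.

### 1.2 Related Works

The UFM is due to Mixon et al. (2020). For deep ReLU layers, Súkeník et al. (2023) proved that DNC is optimal when $K=2$. Súkeník et al. (2024) constructed better solutions of rank $\Theta(\sqrt K)$ for larger $K$. We borrow two ideas from the former paper. One is the replacement of a class by copies of one of its samples. The other is that a least-norm ReLU layer acts linearly on two nonnegative inputs; our Lemma A.1 is a quantitative form of this fact. Rank-two structure appears in deep *linear* UFMs with cross-entropy loss (Garrod & Keating, 2024b; Garrod et al., 2026). Outliers have been counted for balanced linear networks by Deng et al. (2026), and near symmetric configurations by Arjevani (2026).

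Bounding the optimal norm with a thin, deep network is an idea of Timor et al. (2023) and Jacot (2023a). The closest structural result is that of Jacot (2023b). It shows that most weights are near rank-$k$ partial isometries if the squared parameter norm is $kL+O(1)$ and an input Jacobian has rank $k$. Our Theorem 3.1 has the same form, with areas between samples replacing the Jacobian hypothesis. To pass from weights to features, Jacot assumes that the tangent kernel is $O(L)$, and he shows that optimal features can otherwise diverge. That kernel has the same nonzero spectrum as the Gauss–Newton matrix, up to scale. Our results need no such assumption, control the backward pass as well as the forward pass, and are explicit in $K$.

## 2 Background

There are $K\ge2$ classes with $n$ samples each. Sample $i$ has one-hot label $y_i$, and $\mathrm{Av}$ denotes an average over samples. We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the operator norm, and $s_1\ge s_2\ge\cdots$ for singular values. The area spanned by two vectors is $|x\wedge x'|$, and $\hat x=x/|x|$. The letter $C$ denotes absolute constants that may change between lines.

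**The Deep ReLU UFM:** Let $d\ge K$ and $L\ge3$. The parameters are $H_1\in\mathbb R^{d\times Kn}$, with columns $h_i$, the matrices $W_1,\dots,W_{L-1}\in\mathbb R^{d\times d}$, and $W_L\in\mathbb R^{K\times d}$. With $\sigma$ the ReLU and $z_i=W_L\sigma(\cdots\sigma(W_1h_i)\cdots)$, the loss is
$$
\mathcal L=\frac12\mathrm{Av}\,|z_i-y_i|^2+\frac\lambda2\|H_1\|_F^2+\frac\lambda2\sum_{l=1}^L\|W_l\|_F^2. \tag{1}
$$
All statements about global optima of Eq. (1) assume
$$
0<\lambda\le\lambda_*:=\frac{(16nK^6)^{-1/(L+1)}}{32K(L+1)}. \tag{2}
$$
This permits the scaling $\lambda\propto1/L$ used by Garrod & Keating (2024a). A solution satisfies **DNC1** if $h_i$ depends only on the class of $i$. Every global optimum can be turned into a DNC1 optimum without changing its weights (App. A.1).

**Normalization:** Set
$$
V_l=\frac{\sqrt2\,W_l}{\|W_l\|_F},\qquad x_{1,i}=h_i\prod_{l=1}^L\frac{\|W_l\|_F}{\sqrt2},\qquad x_{l+1,i}=\sigma(V_lx_{l,i})\quad(l<L).
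$$
By homogeneity, $x_{L+1,i}:=V_Lx_{L,i}$ equals $z_i$.

**Hessians:** Fix any value $\sigma'(0)\in[0,1]$. Let $D_{l,i}=\operatorname{diag}\sigma'(V_{l-1}x_{l-1,i})$, and define $A_{L,i}=I_K$ and $A_{l-1,i}=A_{l,i}V_lD_{l,i}$. Then
$$
A_{l,i}V_lx_{l,i}=z_i\quad(l\ge1),\qquad A_{l-1,i}x_{l,i}=z_i\quad(l\ge2). \tag{3}
$$
Following Garrod & Keating (2024a), we omit the regularizer from Hessians. The layer-wise Hessian is
$$
\mathrm{Hess}_l=\mathrm{Av}\{A_{l,i}^TA_{l,i}\otimes x_{l,i}x_{l,i}^T\}.
$$
The full Hessian with respect to all weights, with the gates $D_{l,i}$ held fixed, is $G+E$. The Gauss–Newton term $G$ has quadratic form $\mathrm{Av}\,|\sum_lA_{l,i}\Delta_lx_{l,i}|^2$, and $E$ is the residual term.

Using $V_l$ in place of $W_l$ multiplies $\mathrm{Hess}_l$ by a positive scalar. At a global optimum all $\|W_l\|_F$ are equal, so the same is true of $G$ and $E$. We count outliers in a scale-free way: for $\theta\in(0,1)$,
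$$
N_\theta(X)=\#\{j:s_j(X)>\theta s_1(X)\}.
$$
At the DNC solutions of Garrod & Keating (2024a), with their convention $\sigma'(0)=1$, one has $N_\theta(\mathrm{Hess}_l)=K^2$ for every $\theta$.

**Definition 2.1 (Lean Network).** For $M\ge1$, a network is *$M$-lean* if $|z_i-y_i|\le\frac14$ and $|x_{1,i}|^2\le M$ for every sample $i$.

## 3 Layer-wise Spectra at Global Optima

We first show that global optima are lean and describe their weights. We then turn to their Hessians. Throughout this section, fix any two samples $a,b$ from different classes. For $2\le l\le L$, let $Q_l=[e_l,f_l]\in\mathbb R^{d\times2}$ be the Gram–Schmidt orthonormalization of $(x_{l,a},x_{l,b})$. These two vectors are independent in a lean network, by Lemma A.2.

### 3.1 Weight Spectra

**Theorem 3.1.** *Every global optimum of Eq. (1) is $32K^6$-lean. Every $M$-lean network satisfies*
$$
\sum_{l=2}^{L-1}\|V_l-Q_{l+1}Q_l^T\|_F^2\le4\log(4M).
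$$

The proof is in App. A.1. Thus all but $O(\log K)$ optimal layers are close to an isometry between two planes, and any two classes identify those planes.

### 3.2 Layer-wise Hessian Spectra

Let $\Pi_l=Q_{l+1}Q_{l+1}^T\otimes Q_lQ_l^T$. This is the projection onto the span of the four vectors $x_{l+1,i}\otimes x_{l,j}$ with $i,j\in\{a,b\}$. The fraction of the Hessian trace outside this span is
$$
\tau_l=1-\frac{\operatorname{tr}(\Pi_l\mathrm{Hess}_l)}{\operatorname{tr}\mathrm{Hess}_l}.
$$

**Theorem 3.2.** *Every $M$-lean network satisfies*
$$
\sum_{l=2}^{L-1}\tau_l\le C(\log4M)^{5/2}\sqrt L.
$$
*Consequently, at every global optimum of Eq. (1), we have $N_\theta(\mathrm{Hess}_l)\le4$ for all but $C\theta^{-1}(\log K)^{5/2}\sqrt L$ layers.*

The proof is in App. A.2. For comparison, the DNC spectrum has $\tau_l=1-4/K^2$ in every layer. The tensor-product description of the outlier space therefore survives at the optimum, but two classes now suffice to span it.

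The theorem also applies beyond the UFM. Freeze $H_1$ at any dataset that some bias-free ReLU network of width $d$ fits exactly, and train only the weights. If $L$ is large and $\lambda L$ is below a data-dependent constant, all global optima are $M$-lean with $M$ independent of $L$ (App. A.1).

### 3.3 Four Outliers Are Attained

**Theorem 3.3.** *Let $K\ge3$. There is a $32K^6$-lean network for which $\mathrm{Hess}_l$ has rank exactly four for every $l\le L-2$, with $s_4/s_1$ depending only on $K$. Under Eq. (2), its loss is at most $(64K^6)^{1/(L+1)}$ times the minimum.*

The proof is in App. A.3. Hence no three-dimensional subspace can replace $\Pi_l$ in the first part of Theorem 3.2, even among networks whose relative excess loss tends to zero.

### 3.4 Spectra at Fixed Depth

**Theorem 3.4.** *At every DNC1 global optimum of Eq. (1), and for $1\le l<L$,*
$$
N_\theta(\mathrm{Hess}_l)\le K\left(2^{L+6}K^5/\theta\right)^{1/(L-l)}.
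$$

The proof is in App. A.4. For fixed $L\ge7$ and $l\le L-6$, the count is $o(K^2)$ as $K\to\infty$.

## 4 The Full Hessian at Global Optima

Theorem 3.2 does not control the full Hessian, since a few layers could dominate the rest. Layer scales can indeed vary widely in a lean network. The network of Theorem 3.3 consists mostly of $2\times2$ identity layers. Replace the first half of these by $\operatorname{diag}(e^s,e^{-s})$, with $s=L^{-1/2}$, and equally many later ones by its inverse. The outputs do not change, and $M$ grows by at most a factor $e^2$. The middle features, however, grow to $e^{\Omega(\sqrt L)}$. Exact optimality rules this out.

**Theorem 4.1.** *Let $d\ge K^2+3$ and $\kappa=64\sqrt{34}\,K^{25/4}$. At every DNC1 global optimum of Eq. (1),*
$$
|x_{l,i}|\le\kappa\,(L-l+1)\qquad\text{for all }i\text{ and }1\le l\le L.
$$

The proof is in App. B.1. It shows that $\log|x_{l,i}|$ is nearly convex in $l$ wherever it is large, which prevents a high interior peak. This bound lets us dispense with any assumption on the scale of the Hessian blocks.

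**Theorem 4.2.** *Under the assumptions of Theorem 4.1,*
$$
\sum_{j>2K}s_j(G)\le\frac{(K\log L)^C}{L}\,s_1(G).
$$
*If in addition $\lambda\le\lambda_*(KL)^{-C}$, then*
$$
s_{2K+1}(G+E)\le\frac{(K\log L)^C}{L}\,s_1(G+E).
$$

The proof is in App. B.2. In the linear model, $G$ has $K^2$ equal nonzero eigenvalues (Garrod & Keating, 2024a, Theorem 3.5). With ReLU layers it still has rank $K^2$, but at least $K(K-2)$ of its nonzero eigenvalues become negligible relative to the largest as $L\to\infty$.

## 5 Concluding Remarks

The $K^2$ law holds at linear optima and at ReLU DNC solutions, but it does not extend to deep ReLU optima for any $K\ge3$. At those optima, the number of outliers in a typical layer is bounded independently of the number of classes. Observing $K^2$ comparable outliers in most layers of a sufficiently deep model therefore certifies that training has not reached the global minimum.

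**Limitations:** We treat bias-free networks with squared loss, and we do not analyze training dynamics. The absolute constants are large. At exact optima we prove only upper bounds on the number of outliers; the example attaining four is near-optimal. We do not know whether $2K$ in Theorem 4.2 can be replaced by a constant. The residual term $E$ is covered only for polynomially small $\lambda$.

## A Layer-wise Proofs

Supporting lemmas are in App. A.5. For an $M$-lean network we write
$$
B=\log(4M),\qquad \omega_l(i,j)=|x_{l,i}\wedge x_{l,j}|,\qquad \epsilon_l=\|V_l-Q_{l+1}Q_l^T\|_F,\qquad \Lambda_{k,l}=\prod_{k\le m<l}\|V_m\|.
$$
The map $F_{k,l}$ from layer $k$ to layer $l$ is positively homogeneous and $\Lambda_{k,l}$-Lipschitz.

### A.1 Proof of Theorem 3.1

**The planar network.** Give class $c\in\{1,\dots,K\}$ the feature $(K,c,0,\dots,0)$. Let $W_1,\dots,W_{L-2}$ project onto the first two coordinates. For $j\le K$, let row $j$ of $W_{L-1}$ be $((1-2j)/K,\,2,\,0,\dots,0)$, and let the other rows vanish.

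The last hidden layer then contains the matrix $S_{jc}=\sigma(2(c-j)+1)$. This matrix is triangular Toeplitz with symbol $(1+t)/(1-t)^2$. Its inverse has symbol
$$
(1-t)^2/(1+t)=1-3t+4t^2-4t^3+\cdots.
$$
Taking $W_L=[S^{-1},0]$ fits the labels exactly, and
$$
\|H_1\|_F^2\le2nK^3,\qquad \|W_{L-1}\|_F^2\le8K,\qquad \|W_L\|_F^2\le8K^2.
$$
The product of all $L+1$ squared norms is thus at most $32nK^62^L=\rho_0^{2(L+1)}$, where $\rho_0^2=2(16nK^6)^{1/(L+1)}$. Rescale the matrices to equal norms, preserving this product. The minimum loss therefore satisfies
$$
\mathcal L^*\le\frac\lambda2(L+1)\rho_0^2=\frac{\lambda}{32K\lambda_*}. \tag{4}
$$

**Optima are lean.** By Eq. (4), the output of a global optimum is nonzero. Rescaling and the AM–GM inequality then show that all $L+1$ matrices have a common Frobenius norm $\rho$. Eq. (4) gives $\rho\le\rho_0$.

Given the weights, all columns of $H_1$ in one class minimize the same function. Replacing them by copies of any one of them, say $h_i$, gives another global optimum with the same weights. Doing this in every class gives a DNC1 optimum. Applying Eq. (4) and the equality of norms to the modified optimum yields
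$$
|z_i-y_i|^2\le2K\mathcal L^*\le\frac{\lambda}{16\lambda_*},\qquad n|h_i|^2\le\rho^2. \tag{5}
$$
Hence $|z_i-y_i|\le\frac14$ and $|x_{1,i}|^2\le\rho_0^{2(L+1)}/(n2^L)=32K^6$. We also record that
$$
\sum_i|x_{1,i}|^2=\rho^{2(L+1)}/2^L\le32nK^6. \tag{6}
$$

**Weights.** For $2\le l\le L-1$, put $\delta_l=\log(\omega_l(a,b)/\omega_{l+1}(a,b))$. Lemma A.2 gives $\delta_l\ge0$ and $\sum_l\delta_l\le B$. Let $\tilde V$ be the matrix of Lemma A.1 for $V_l$ and the inputs $x_{l,a},x_{l,b}$.

In the frames $Q_l$ and $Q_{l+1}$, the matrix $\tilde V$ is triangular. Its diagonal entries $u,v$ are positive, and $uv=e^{-\delta_l}$. Thus
$$
\|\tilde V-Q_{l+1}Q_l^T\|_F^2=\|\tilde V\|_F^2-2(u+v)+2.
$$
Lemma A.1 gives $\|V_l-\tilde V\|_F^2\le2-\|\tilde V\|_F^2$. Combining the two,
$$
\epsilon_l^2\le2\big(4-2(u+v)\big)\le8(1-e^{-\delta_l/2})\le4\delta_l.
$$
Summing over $l$ proves the theorem. ∎

**Frozen inputs.** Suppose a network of fixed depth fits the frozen data. Compose its output with the linear map sending the label of class $c$ to $(K,c,0,\dots,0)$, and append the planar network. The result has $\prod_l(\|W_l\|_F^2/2)\le M_0$, with $M_0$ independent of $L$.

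After balancing, its loss without the constant $H_1$ term is at most $\lambda LM_0^{1/L}$. By AM–GM, every optimum obeys the same product bound. It also obeys $|z_i-y_i|^2\le2Kn\lambda LM_0^{1/L}$. This proves the claim made after Theorem 3.2.

### A.2 Proof of Theorem 3.2

For $2\le l\le L$, define $T_l=\mathrm{Av}\{\|A_{l-1,i}\|_F^2|x_{l,i}|^2\}$. Eq. (3) gives $T_2\ge9/16$. Lemma A.2(ii) gives $|x_{L,i}|\le\frac54\sqrt2\,e^B$, so $T_L\le7e^{2B}$.

We claim that, for an absolute constant $C_1$, every interval $[p,q]$ of Lemma A.3 satisfies
$$
\frac1{C_1}\sum_{p\le l<q}\tau_l\le\log\frac{T_q}{T_p}+CB. \tag{7}
$$

**Short intervals.** Since $\Lambda_{p,q}\le2$, we have $\|A_{p-1,i}\|_F\le2\|A_{q-1,i}\|_F$. Lemma A.2(ii) gives $|x_{p,i}|\le2e^B|x_{q,i}|$. Hence $T_p\le16e^{2B}T_q$. As $\tau_l\le1$ and $q-p\le2B+2$, Eq. (7) follows.

**Stable intervals.** Here $|x_{l,i}|/|x_{p,i}|\in[1/800,2]$ for all $i$ and all $l\in[p,q]$. Define
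$$
\phi_{l,i}=\|A_{l-1,i}\|_F^2\,\frac{|x_{p,i}|^4}{|x_{l,i}|^2},\qquad \Phi_l=\mathrm{Av}\,\phi_{l,i}.
$$
Then $\Phi_p=T_p$ and $\Phi_q\le CT_q$. Placing $|x_{l,i}|$ in the denominator makes forward and backward losses move $\Phi_l$ in the same direction.

Fix $l\in[p,q)$ and set
$$
u_i=\frac{\|A_{l,i}Q_{l+1}\|_F}{\|A_{l,i}\|_F},\qquad v_i=\frac{|Q_l^Tx_{l,i}|}{|x_{l,i}|},\qquad w_i=\|A_{l,i}\|_F^2|x_{l,i}|^2.
$$
The denominators are nonzero by Eq. (3), and $u_i,v_i\in[0,1]$. By the definition of $\Pi_l$,
$$
\tau_l=\frac{\sum_iw_i(1-u_i^2v_i^2)}{\sum_iw_i}.
$$
The definition of $\epsilon_l$ gives
$$
\|A_{l-1,i}\|_F\le(u_i+\epsilon_l)\|A_{l,i}\|_F,\qquad |x_{l+1,i}|\le(v_i+\epsilon_l)|x_{l,i}|.
$$
Since $\epsilon_l\le1$, it follows that
$$
\frac{\phi_{l,i}}{\phi_{l+1,i}}\le(u_i+\epsilon_l)^2(v_i+\epsilon_l)^2\le u_i^2v_i^2+15\epsilon_l.
$$
The ratio $\phi_{l+1,i}/w_i$ lies between two positive absolute constants. Averaging the last display with weights $\phi_{l+1,i}$ therefore gives
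$$
\frac{\Phi_l}{\Phi_{l+1}}\le1+15\epsilon_l-\frac{\tau_l}{C_1}\le\exp\Big(15\epsilon_l-\frac{\tau_l}{C_1}\Big).
$$
Taking logarithms and summing over $l\in[p,q)$ proves Eq. (7).

**Conclusion.** Sum Eq. (7) over the at most $CB(1+\sqrt{BL})$ intervals. The logarithms telescope to $\log(T_L/T_2)\le CB$. Thus $\sum_l\tau_l\le CB^{5/2}\sqrt L$.

Since $\Pi_l$ has rank four, $\sum_{j>4}s_j(\mathrm{Hess}_l)\le\tau_l\operatorname{tr}\mathrm{Hess}_l$. Hence $s_5/s_1\le4\tau_l/(1-\tau_l)$, which is at most $\theta$ when $\tau_l\le\theta/5$. Markov's inequality with $M=32K^6$ completes the proof. ∎

### A.3 Proof of Theorem 3.3

Use the balanced planar network of App. A.1. Its norm bounds show that it is $32K^6$-lean.

For $l\le L-2$, both $x_{l,i}$ and the rows of $A_{l,i}$ are supported on the first two coordinates. So $\mathrm{Hess}_l$ is supported on a $4\times4$ block, which up to a scalar depends only on $K$. For classes $c\ge2$, the first two neurons of the last hidden layer are active and have independent weights. Since $S$ is invertible, $A_{l,i}$ is then injective on the first two coordinates. A $2\times2$ matrix in the kernel of the block must annihilate both $(K,2)$ and $(K,3)$, so it is zero.

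At a global optimum, pair the $n$ samples of class 1 with those of class 2. Each pair satisfies
$$
|x_{1,i}|^2+|x_{1,j}|^2\ge2|x_{1,i}||x_{1,j}|\ge\omega_2(i,j)\ge\tfrac12.
$$
Eq. (6) now gives $\rho^2\ge2(n/4)^{1/(L+1)}$. As $\mathcal L^*\ge\frac\lambda2(L+1)\rho^2$, the loss ratio is at most $\rho_0^2/\rho^2\le(64K^6)^{1/(L+1)}$. ∎

### A.4 Proof of Theorem 3.4

The product of the top $k$ singular values is submultiplicative. For a matrix with squared Frobenius norm at most 2, it is at most $(2/k)^{k/2}$. Hence any product $X$ of $m$ such matrices satisfies
$$
s_k(X)^2\le(2/k)^m. \tag{8}
$$
Under DNC1 there are at most $K$ distinct pairs $(A_{l,i},x_{l,i})$. Keep the top $j$ eigendirections of each $A_{l,i}^TA_{l,i}$. This splits $\mathrm{Hess}_l$ into a matrix of rank at most $jK$ and a remainder. By Eqs. (6) and (8), the remainder has norm at most
$$
\Big(\frac2{j+1}\Big)^{L-l}\mathrm{Av}\,|x_{l,i}|^2\le\Big(\frac2{j+1}\Big)^{L-l}2^{l-1}\cdot32K^5.
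$$
Testing $\mathrm{Hess}_l$ in the direction $V_l$ gives $s_1\ge\frac12\mathrm{Av}\,|z_i|^2\ge\frac14$. Therefore
$$
s_{jK+1}/s_1\le2^{L+6}K^5(j+1)^{-(L-l)}.
$$
Take $j=\lfloor(2^{L+6}K^5/\theta)^{1/(L-l)}\rfloor$. ∎

### A.5 Supporting Lemmas

**Lemma A.1.** *Let $x,x'$ be independent, entrywise nonnegative vectors, and let $\|V\|_F^2=2$. Let $\tilde V$ send $x,x'$ to $\sigma(Vx),\sigma(Vx')$ and vanish on their orthogonal complement. Then*
$$
\|V-\tilde V\|_F^2+\|\tilde V\|_F^2\le2,\qquad |\sigma(Vx)\wedge\sigma(Vx')|\le|x\wedge x'|.
$$
*The second inequality also holds for dependent nonnegative $x,x'$.*

**Proof:** Let $w$ be a row of $V$, and let $\tilde w=\mu x+\mu'x'$ be the corresponding row of $\tilde V$. Then
$$
\langle w-\tilde w,\tilde w\rangle=-\mu\,\sigma(-\langle w,x\rangle)-\mu'\sigma(-\langle w,x'\rangle).
$$
Suppose $\tilde w\ne0$ and $\langle w,x\rangle<0$. Then $\tilde w\perp x$, so $|\tilde w|^2=\mu'\sigma(\langle w,x'\rangle)$ and $\mu'>0$. It follows that $\mu=-\mu'\langle x,x'\rangle/|x|^2\le0$.

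Thus the first term on the right is always nonnegative, and by symmetry so is the second. Summing over rows gives $\langle V-\tilde V,\tilde V\rangle\ge0$, which proves the first inequality. The second follows from $s_1(\tilde V)s_2(\tilde V)\le\frac12\|\tilde V\|_F^2\le1$. For dependent inputs, both sides vanish by homogeneity. ∎

**Lemma A.2.** *In an $M$-lean network:*

*(i) For $i,j$ in different classes, $\omega_l(i,j)$ is nonincreasing on $2\le l\le L+1$ and lies in $[\frac12,2M]$.*

*(ii) For every $i$ and $2\le k\le l\le L+1$, we have $|x_{k,i}|\le e^B\Lambda_{k,l}|x_{l,i}|$.*

**Proof:** Monotonicity follows from Lemma A.1, and from $s_1(V_L)s_2(V_L)\le1$ at the last step. We have $\omega_2\le|x_{2,i}||x_{2,j}|\le2M$. The minor of $[z_i,z_j]$ on the two label coordinates is at least $\frac9{16}-\frac1{16}=\frac12$. This proves (i).

For (ii), choose $j$ in another class. Since $\langle x_{k,i},x_{k,j}\rangle\ge0$, the distance from $x_{k,j}$ to the ray through $x_{k,i}$ is $\omega_k(i,j)/|x_{k,i}|$. The map $F_{k,l}$ sends this ray to the ray through $x_{l,i}$. Hence
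$$
\frac{\omega_l(i,j)}{|x_{l,i}|}\le\Lambda_{k,l}\,\frac{\omega_k(i,j)}{|x_{k,i}|},
$$
and (i) gives the claim. ∎

The next lemma controls all samples at once. It is the reason Theorem 3.2 needs no union bound over samples or classes.

**Lemma A.3.** *In an $M$-lean network, $[2,L]$ can be cut at integers into at most $CB(1+\sqrt{BL})$ consecutive intervals $[p,q]$. Each has $\Lambda_{p,q}\le2$ and is of one of two types:*

- *short: $q-p\le2B+2$;*
- *stable: $\sum_{p\le l<q}\epsilon_l\le10^{-4}$, and $|x_{q,i}|\ge|x_{p,i}|/400$ for every $i$.*

**Proof:** Put $\eta=1/100$. Theorem 3.1 and Cauchy–Schwarz give $\sum_l\epsilon_l\le2\sqrt{BL}$. Greedily cut $[2,L]$ into *windows* $[k,k']$ with $\sum_{k\le l<k'}\epsilon_l\le\eta^2$, separated by single steps. There are at most $1+2\eta^{-2}\sqrt{BL}$ windows.

Each single step is short and has $\Lambda\le\sqrt2$. Within a window, $\|V_l\|\le1+\epsilon_l$ gives $\Lambda\le e^{\eta^2}\le2$ on every subinterval. It remains to cut one window $[k,k']$ into $CB$ intervals.

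*Step 1: only transverse samples can lose most of their norm.* Since $e_{l+1}$ is nonnegative,
$$
\langle\sigma(V_lx),e_{l+1}\rangle\ge\langle V_lx,e_{l+1}\rangle\ge\langle x,e_l\rangle-\epsilon_l|x|.
$$
Iterating, for $l\le l'$ in the window,
$$
\langle x_{l',i},e_{l'}\rangle\ge\langle x_{l,i},e_l\rangle-2\eta^2|x_{l,i}|. \tag{9}
$$
Call $i$ *transverse at $l$* if $\langle\hat x_{l,i},e_l\rangle\le\eta$. If $i$ is not transverse at $l$, Eq. (9) gives $|x_{l',i}|\ge\frac\eta2|x_{l,i}|$. So a window with no transverse sample is stable.

Otherwise, let $k^*$ be the last index in the window at which some sample $j$ is transverse. The part after $k^*$ consists of at most one single step and one stable interval. Eq. (9) with $l'=k^*$ also shows that
$$
\langle\hat x_{l,j},e_l\rangle\le3\eta\qquad(k\le l\le k^*).
$$

*Step 2: cut according to sample $j$.* Start at $p=k$. Let $q\le k^*$ be maximal such that $|x_{l,j}|\ge(1-\eta^2)|x_{p,j}|$ for all $l\in[p,q]$. If $q<k^*$, take a single step and restart at $q+1$.

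Between successive starting points, $|x_{l,j}|$ is multiplied by less than $1-\eta^2$. By Lemma A.2(ii), there are at most $\eta^{-2}(B+1)$ restarts. On each resulting interval,
$$
|x_{l',j}|\ge(1-\eta^2)e^{-\eta^2}|x_{l,j}|\ge(1-2\eta^2)|x_{l,j}|\qquad(p\le l\le l'\le q). \tag{10}
$$

*Step 3: sample $j$ controls the others.* We claim that for every $i$ and $p\le l<q$,
$$
|x_{l+1,i}|\ge\tfrac12|x_{l,i}|\quad\Longrightarrow\quad|x_{q,i}|\ge\tfrac\eta2|x_{l,i}|. \tag{11}
$$
By Step 1 we may assume that $i$ is transverse at $l$. Put $x=\hat x_{l,i}$ and $g=\hat x_{l,j}$. Eq. (10) gives $|Q_l^Tg|\ge|V_lg|-\epsilon_l\ge1-3\eta^2$. Since $0\le\langle g,e_l\rangle\le3\eta$, we get $\langle g,f_l\rangle^2\ge1-15\eta^2$. So $g$ is within $6\eta$ of $f_l$ or of $-f_l$.

Both $x$ and $g$ are nonnegative, so $\beta=\langle x,g\rangle\in[0,1]$. The vector $\xi=x-\beta g$ is orthogonal to $g$ and has norm at most one. Therefore $|\langle\xi,f_l\rangle|\le6\eta$. Also $|\langle\xi,e_l\rangle|\le3\eta$, because it is a difference of two numbers in $[0,3\eta]$. Thus $|V_l\xi|\le\sqrt{45}\,\eta+\eta^2\le7\eta$, and
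$$
|F_{l,l'}(x)-\beta F_{l,l'}(g)|\le14\eta\qquad(l<l'\le q).
$$
At $l'=l+1$, the hypothesis of Eq. (11) gives $2\beta\ge\frac12-14\eta$, so $\beta\ge0.18$. At $l'=q$, Eq. (10) then gives
$$
|F_{l,q}(x)|\ge0.18(1-2\eta^2)-0.14\ge\eta/2.
$$

*Step 4: discard a short initial part.* Let $m=\lceil2B\rceil+1$. If $q-p\le m$, the interval is short. Otherwise every sample satisfies the hypothesis of Eq. (11) at some $l\in[p,p+m)$. If it did not, its norm would shrink by a factor below $2^{-m}\le e^{-B}/2$, contradicting Lemma A.2(ii). Hence
$$
|x_{q,i}|\ge\tfrac\eta2|x_{l,i}|\ge\tfrac\eta4|x_{p+m,i}|.
$$
So $[p,p+m]$ is short and $[p+m,q]$ is stable. ∎

## B Full Hessian Proofs

In this appendix we work at a DNC1 global optimum with $d\ge K^2+3$, and we index features by class. Put $\Omega=64K^6$. By Theorem 3.1 and Lemma A.2, $\omega_l(c,c')\in[\frac12,\Omega]$ for $c\ne c'$ and $l\ge2$.

### B.1 Proof of Theorem 4.1

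Fix a class $a$, and write $r_l=|x_{l,a}|$. Put $\Gamma=17\sqrt K\,\Omega^2$, so that $\kappa^2=2\Gamma$. We first prove
$$
\frac{r_{l+1}}{r_l}\ge\frac{r_l}{r_{l-1}}-\frac\Gamma{r_l^2}\qquad(2\le l\le L-1). \tag{12}
$$

**All classes but one are nearly parallel.** Fix $l$, and write $x_c=x_{l,c}$ and $g=\hat x_a$. The component of $x_c$ orthogonal to $g$ has norm at most $\Omega/r_l$. Expanding the wedge product gives
$$
\tfrac12\le|x_c\wedge x_{c'}|\le(|x_c|+|x_{c'}|)\,\Omega/r_l\qquad(c\ne c').
$$
Let $c_0$ be a class of smallest norm. Every $c\ne c_0$ then has $|x_c|\ge r_l/(4\Omega)$. So the sine of its angle with $g$ is at most $\vartheta=4\Omega^2/r_l^2$. As the features are nonnegative, there are scalars $\gamma_c\ge0$ with
$$
|g-\gamma_cx_c|\le\vartheta\qquad(c\ne c_0). \tag{13}
$$

**Comparing consecutive layers.** Let $\bar g$ be the restriction of $g$ to the coordinates that are positive in every $x_c$ with $c\ne c_0$. Every other coordinate vanishes in some such $x_c$. So Eq. (13) gives $|g-\bar g|\le\sqrt K\vartheta$. Since $\bar g$ is nonnegative, Lemma B.1 gives
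$$
|V_l\bar g|\ge|V_{l-1}^T\bar g|.
$$
By Lemma B.2 and Eq. (13), every row $w$ of $V_l$ satisfies $\langle w,g\rangle\ge-|w|\vartheta$. Hence $|\sigma(-V_lg)|\le\sqrt2\vartheta$. Combining these bounds,
$$
\frac{r_{l+1}}{r_l}=|\sigma(V_lg)|\ge|V_lg|-\sqrt2\vartheta\ge|V_{l-1}^Tg|-\sqrt2(1+2\sqrt K)\vartheta.
$$
Finally, $|V_{l-1}^Tg|\ge\langle g,V_{l-1}x_{l-1,a}\rangle/r_{l-1}=r_l/r_{l-1}$. This proves Eq. (12).

**The maximum principle.** Let $t_l=r_l-r_{l+1}$. We show by induction that $t_l\le\kappa$ for $l\le L-1$. This is clear whenever $r_l\le\kappa$, which includes $l=1$.

Suppose $r_l>\kappa$. The function $t\mapsto r_lt/(r_l+t)$ is increasing for $t>-r_l$. Multiplying Eq. (12) by $r_l$ therefore gives
$$
t_l\le\frac{r_lt_{l-1}}{r_l+t_{l-1}}+\frac\Gamma{r_l}\le\kappa-\frac{\kappa^2}{r_l+\kappa}+\frac\Gamma{r_l}\le\kappa.
$$
Lemma A.2(ii) gives $r_L\le2\Omega\cdot\sqrt2\cdot\frac54\le\kappa$. Summing the increments proves the theorem. ∎

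### B.2 Proof of Theorem 4.2

Fix a class and suppress its index. Put $R_l=3\kappa(L-l+1)$ and $r_j=|x_j|$. Then
$$
R_l^{-1}\le r_j\le R_l\qquad(1\le l\le L,\ \ l\le j\le L+1). \tag{14}
$$
For $j\le L$, the upper bound is Theorem 4.1. For $2\le j\le L$, the lower bound follows from $|x_{j,c}||x_{j,c'}|\ge\frac12$ and Theorem 4.1 for a second class. The remaining cases use $r_1\ge r_2/\sqrt2$ and $r_{L+1}\in[\frac34,\frac54]$.

**Jacobians are polynomially bounded.** Let $J_j=D_{j+1}V_j$ for $j<L$, and let $J_L=V_L$. Then $J_jx_j=x_{j+1}$ and $\|J_j\|_F^2\le2$, so $J_j$ does not increase areas.

Take a unit vector $v_l$ and set $v_{j+1}=J_jv_j$. Write $v_j=\alpha_jx_j+\nu_j$ with $\nu_j\perp x_j$. Since $|v_j\wedge x_j|\le r_l$, Eq. (14) gives
$$
|\nu_j|\le R_l^2,\qquad |\alpha_l|\le R_l,\qquad |\alpha_{j+1}-\alpha_j|\le\frac{\sqrt2\,|\nu_j|}{r_{j+1}}\le\sqrt2R_l^3.
$$
Thus $|v_j|\le2R_l^2+\sqrt2(L-l+1)R_l^4\le R_l^5$. We conclude that
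$$
\|J_j\cdots J_l\|\le R_l^5\qquad(l\le j\le L). \tag{15}
$$
For $l<L$ we have $A_l=J_L\cdots J_{l+1}D_{l+1}$. In particular, $\|A_l\|\le R_l^5$ for all $l$.

**Each class uses two output directions.** Let $m=\lceil33\log R_1\rceil$, so that $L(2/3)^mR_1^{12}\le1$. Suppose first that $m<L$. Let $P$ project $\mathbb R^K$ onto the orthogonal complement of the top two left singular vectors of $X=J_L\cdots J_{L-m+1}$. Eq. (8) gives $\|PX\|^2\le(2/3)^m$.

For $l\le L-m$, the matrix $A_l$ has $X$ as a left factor. By Eq. (15), $\|PA_l\|^2\le(2/3)^mR_1^{10}$. For the other $m$ layers, $R_l\le3\kappa m$. Therefore
$$
\sum_{l=1}^L\|PA_l\|_F^2\,r_l^2\le K\big(1+m(3\kappa m)^{12}\big)\le(K\log L)^C. \tag{16}
$$
If $m\ge L$, every layer has $R_l\le3\kappa m$. Eq. (16) then holds for any orthogonal projection $P$ of corank two.

**The Gauss–Newton term.** We have $G=\frac1K\mathcal J^T\mathcal J$, where block row $c$ of $\mathcal J$ is $[A_{l,c}\otimes x_{l,c}^T]_{l=1}^L$. Let $\mathcal P$ be the direct sum of the $K$ projections above. The matrix $(I-\mathcal P)\mathcal J$ has rank at most $2K$. The Eckart–Young theorem and Eq. (16) give
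$$
\sum_{j>2K}s_j(G)\le\tfrac1K\|\mathcal P\mathcal J\|_F^2\le(K\log L)^C.
$$
The direction $(V_1,\dots,V_L)$ has squared norm $2L$. Testing $G$ in this direction and using Eq. (3),
$$
s_1(G)\ge\frac{L^2\,\mathrm{Av}\,|z_i|^2}{2L}\ge\frac{9L}{32}.
$$
This proves the first claim.

**The residual term.** The quadratic form of $E$ is
$$
2\,\mathrm{Av}\sum_{l<j}\big\langle z-y,\ A_j\Delta_j(J_{j-1}\cdots J_{l+1})D_{l+1}\Delta_lx_l\big\rangle,
$$
where an empty product is the identity. Eqs. (5), (14) and (15), with Cauchy–Schwarz, give $\|E\|\le LR_1^{11}\sqrt{\lambda/\lambda_*}$. This is at most $\frac12$ under the additional hypothesis. Weyl's inequalities then give
$$
s_{2K+1}(G+E)\le s_{2K+1}(G)+\tfrac12,\qquad s_1(G+E)\ge\tfrac{9L}{32}-\tfrac12\ge\tfrac L9,
$$
and the second claim follows. ∎

### B.3 Supporting Lemmas

All $W_l$ have equal norm at an optimum. Hence no change of the $V_l$ that preserves the outputs can reduce $\sum_l\|V_l\|_F^2$. Both lemmas use this fact.

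**Lemma B.1.** *Fix $2\le l\le L-1$ and a class $c_0$. Let $w_k$ be row $k$ of $V_{l-1}$, and let $v_k$ be column $k$ of $V_l$. If neurons $k,k'$ have positive pre-activation on every class other than $c_0$, then*
$$
\langle v_k,v_{k'}\rangle\ge\langle w_k,w_{k'}\rangle.
$$

**Proof:** Rescaling a single neuron shows that $|v_k|=|w_k|$, which covers $k=k'$. For $k\ne k'$, let $s,s'$ be the two pre-activations on $c_0$.

*Case $ss'\ge0$.* We may assume $|s'|\le|s|$. For small $|t|$, replacing $w_k$ by $w_k+tw_{k'}$ adds $t$ times the activation of neuron $k'$ to that of neuron $k$, on every class. Replacing $v_{k'}$ by $v_{k'}-tv_k$ cancels this change. The derivative of the squared norm at $t=0$ must vanish, which gives equality.

*Case $ss'<0$.* We first free a neuron by a Carathéodory argument (compare Jacot et al., 2022). By minimality, the rows of $V_l$ lie in the span of the $K$ class features, so $\operatorname{rank}V_l\le K$. Let $\chi_m\in\mathbb R^K$ list the activations of neuron $m$. The $d-2>K^2$ matrices $v_m\chi_m^T$ with $m\ne k,k'$ lie in a space of dimension at most $K^2$. So there is a nontrivial relation $\sum_m\zeta_mv_m\chi_m^T=0$.

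Multiplying each $w_m$ and $v_m$ by $\sqrt{1+t\zeta_m}$ preserves the outputs. The squared norm is affine in $t$, hence constant by minimality. Choose $t=-1/\zeta_m$ for the largest $|\zeta_m|$. This gives an optimum with an unused neuron, in which neurons $k,k'$ are unchanged.

Now put
$$
w=|s'|w_k+|s|w_{k'},\qquad v=|s'|v_k+|s|v_{k'}.
$$
The vector $w$ has pre-activation zero on $c_0$ and positive pre-activation on all other classes. In particular, $w\ne0$. For small $t>0$, subtract $t|s'|w$ from $w_k$ and $t|s|w$ from $w_{k'}$. No pre-activation changes sign. The input to the next layer changes by $-tv\,\sigma(\langle w,x_{l-1,c}\rangle)$.

Cancel this change with the unused neuron. With its two weight vectors scaled to equal norm, the cost is $2t|w||v|$. The total change in squared norm is
$$
2t|w|\,(|v|-|w|)+O(t^2).
$$
Hence $|v|\ge|w|$. Expanding both sides and using $|v_k|=|w_k|$ and $|v_{k'}|=|w_{k'}|$ proves the claim. ∎

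**Lemma B.2.** *Fix $2\le l\le L-1$ and a class $c_0$. Every row $w$ of $V_l$ satisfies $\langle w,x_{l,c}\rangle\ge0$ for some $c\ne c_0$.*

**Proof:** Suppose not, and let $w'=\sigma(\langle w,\hat x_{l,c_0}\rangle)\,\hat x_{l,c_0}$. Then $|w'|\le|w|$. Also $w'\ne w$, since $w'$ has nonnegative pre-activation on every class. For small $t>0$, the row $(1-t)w+tw'$ produces the same activations as $w$ and has strictly smaller norm. This contradicts optimality. ∎
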